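\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title{A Short Proof of the Intersection Test for \\ Safe Sample Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe sample screening shrinks the training problem of a support vector
machine (SVM) without changing its solution. The strongest rule of
Ogawa, Suzuki, Suzumura and Takeuchi, the \emph{Intersection Test},
confines the solution to two balls and gives the exact range of each
margin over their intersection. The existing derivations of this range
solve a constrained problem with Lagrange multipliers. In this paper, we
obtain it from the Cauchy--Schwarz inequality and the intermediate value
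theorem. We deform one ball into the other through balls that contain
the intersection, and stop when the maximizer over the moving ball lies
in both. The argument needs no separate treatment of nested or tangent
balls, and it covers SVM instances for which the multipliers do not
exist. We also prove, by one chain of inequalities, that both balls
contain the SVM solution.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A support vector machine (SVM) \cite{Cortes95} is determined by a part
of its training set. A sample whose margin at the solution exceeds one
could have been deleted, and a sample whose margin is below one could
have had its dual variable fixed in advance. \emph{Safe sample
screening} certifies such facts before the solution is computed. It was
introduced in \cite{Ogawa13}, following the safe feature screening of
El~Ghaoui et al.\ \cite{ElGhaoui12}.

Ogawa et al.\ \cite{Ogawa14} constructed two balls that contain the
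unknown solution. Their main theorem, the \emph{Intersection Test}
\cite[Theorem~8]{Ogawa14}, expresses in closed form the smallest and the
largest margin of a sample over the intersection of these balls. Their
proof lifts the problem by one dimension, distinguishes the possible
sets of active constraints, and solves for three Lagrange multipliers.
The formula was later used for validation error bounds \cite{Suzuki14}
and for pattern mining \cite{Yoshida23}, again on the basis of
multiplier calculations.

In this paper, we give a shorter proof of the whole theorem, including
the exactness of the bounds and the safety of the two balls. The only
optimization problem that we solve is the maximization of a linear
function over \emph{one} ball. The screening rules are those of
\cite{Ogawa14}, and the family of balls that we use is classical (see
\S\ref{subsec:relation}). Our contribution is the argument that selects
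a member of this family and reads the formula from it.

We proceed as follows. In \S\ref{sec:svm}, we recall the SVM and its
optimality conditions. The tests are stated in \S\ref{sec:screening}.
In \S\ref{sec:practice}, we discuss degenerate inputs, a consequence of
the proof, and earlier work, and \S\ref{sec:conclusion} concludes.
Appendix~\ref{app:proofs} gives all the proofs, and
Appendix~\ref{app:comparison} compares them with the original ones.

\noindent
{\bf Notation}:
We write $\NN_n \triangleq \{1,\ldots,n\}$, and $\bm 1$ for the all-ones
vector. The feature space $\cF$ is a real Hilbert space of any
dimension, with inner product $\bm v^\top \bm w$ and norm $\|\cdot\|$.
Balls are closed and may have radius zero.

\section{Support vector machine}
\label{sec:svm}

Given samples $(\bm x_i,y_i)$, $i\in\NN_n$, with labels
$y_i\in\{-1,+1\}$ and a feature map $\Phi$ into $\cF$, put
$\bm z_i \triangleq y_i\Phi(\bm x_i)$. The margin of sample $i$ under
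$\bm w\in\cF$ is $\bm z_i^\top\bm w$. For $C>0$, the SVM solution is
\begin{equation}
\label{eq:svm}
\bm w^*_{[C]} \triangleq \arg\min_{\bm w\in\cF}\
\frac12\|\bm w\|^2 + C H(\bm w),
\qquad
H(\bm w) \triangleq \sum_{i\in\NN_n}\max\{0,\,1-\bm z_i^\top\bm w\},
\end{equation}
and we denote its loss by $\xi^*_{[C]} \triangleq H(\bm w^*_{[C]})$.

We use only the textbook optimality conditions of \eqref{eq:svm}, on
which sample screening is based in the first place. They state that
there is a dual solution $\bm\alpha^*_{[C]}\in[0,C]^n$ with
\begin{equation}
\label{eq:opt}
\bm w^*_{[C]} = \sum_{i\in\NN_n}\alpha^*_{[C]i}\bm z_i,
\qquad
\alpha^*_{[C]i} =
\begin{cases}
0 & \text{if } \bm z_i^\top\bm w^*_{[C]} > 1,\\
C & \text{if } \bm z_i^\top\bm w^*_{[C]} < 1.
\end{cases}
\end{equation}
(This is the inclusion
$\bm 0\in\bm w^*_{[C]}+C\,\partial H(\bm w^*_{[C]})$ written out; see
\cite[Ch.~16]{Bauschke17}.)

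It is convenient to restate \eqref{eq:opt}. For $\bm s\in[0,1]^n$, define
\begin{equation}
\label{eq:minorant}
\bm z_{\bm s} \triangleq \sum_{i\in\NN_n}s_i\bm z_i,
\qquad
H_{\bm s}(\bm w) \triangleq \sum_{i\in\NN_n}s_i(1-\bm z_i^\top\bm w)
= \bm s^\top\bm 1-\bm z_{\bm s}^\top\bm w .
\end{equation}
Term by term, $H_{\bm s}\le H$. For
$\bm s_{[C]}\triangleq\bm\alpha^*_{[C]}/C$, the conditions
\eqref{eq:opt} say that the affine function $H_{\bm s_{[C]}}$ has
gradient $-\bm w^*_{[C]}/C$ and agrees with $H$ at $\bm w^*_{[C]}$.
That is,
\begin{equation}
\label{eq:tangent}
H_{\bm s_{[C]}}(\bm w)
= \xi^*_{[C]} + \frac1C\,\bm w^{*\top}_{[C]}(\bm w^*_{[C]}-\bm w)
\qquad \forall\,\bm w\in\cF .
\end{equation}

\section{Safe Sample Screening Tests}
\label{sec:screening}

\subsection{Basic idea}

Suppose that a region $\Theta\subset\cF$ is known to contain
$\bm w^*_{[C]}$. By \eqref{eq:opt},
\begin{equation}
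\label{eq:rule}
\min_{\bm w\in\Theta}\bm z_i^\top\bm w>1
~\Rightarrow~\alpha^*_{[C]i}=0,
\qquad
\max_{\bm w\in\Theta}\bm z_i^\top\bm w<1
~\Rightarrow~\alpha^*_{[C]i}=C .
\end{equation}
These two bounds are immediate when $\Theta$ is a ball. When $\Theta$ is
the intersection of two balls, we use the following observation:
\emph{if a ball contains $\Theta$, and a maximizer over that ball lies
in $\Theta$, then it is also a maximizer over $\Theta$.} We find such a
ball by moving continuously from the first given ball to the second. The
three cases of the Intersection Test correspond to stopping at the
start, at the end, or on the way.

\subsection{Ball Test}

\begin{lemm}[Ball Test]
\label{lemm:ball}
Let $\bm z\in\cF\setminus\{\bm 0\}$. On the ball with center $\bm m$ and
radius $r$, the maximum and the minimum of $\bm z^\top\bm w$ are
$\bm z^\top\bm m\pm r\|\bm z\|$, attained at
$\bm m\pm r\bm z/\|\bm z\|$.
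\end{lemm}

This lemma and all the statements below are proved in
Appendix~\ref{app:proofs}.

\subsection{Ball Tests for SVMs}

Fix $C>0$, any $\tilde{\bm w}\in\cF$, and any
$\tilde\xi\ge H(\tilde{\bm w})$.\footnote{These pairs
$(\tilde{\bm w},\tilde\xi)$ are exactly the ``feasible solutions'' of
\cite{Ogawa14}, because $H=\max_{\bm s\in\{0,1\}^n}H_{\bm s}$.}
Both balls of \cite{Ogawa14} belong to the following family.

\begin{lemm}
\label{lemm:safe}
For every $\bm s\in[0,1]^n$, we have
$\|\bm w^*_{[C]}-\bm m_{\bm s}\|^2\le r_{\bm s}^2$, where
\begin{equation*}
\bm m_{\bm s}\triangleq\frac12(\tilde{\bm w}+C\bm z_{\bm s}),
\qquad
r_{\bm s}^2\triangleq\|\bm m_{\bm s}\|^2+C(\tilde\xi-\bm s^\top\bm 1).
\end{equation*}
\end{lemm}

\begin{theo}[Ball Tests 1 and 2; Theorems 6 and 7 of \cite{Ogawa14}]
\label{theo:BT}
Let $\check C>0$ and $\hat{\bm s}\in\{0,1\}^n$. Then $\bm w^*_{[C]}$
lies in the balls $\Theta^{\rm(BT1)}_{[C]}$ and
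$\Theta^{\rm(BT2)}_{[C]}$ whose centers and radii are, respectively,
\begin{align*}
\bm m_1&\triangleq\frac12\Bigl(\tilde{\bm w}
 +\frac{C}{\check C}\bm w^*_{[\check C]}\Bigr),
&
r_1&\triangleq\sqrt{\|\bm m_1\|^2
 -\frac{C}{\check C}\|\bm w^*_{[\check C]}\|^2
 +C(\tilde\xi-\xi^*_{[\check C]})},
\\
\bm m_2&\triangleq\frac12(\tilde{\bm w}+C\bm z_{\hat{\bm s}}),
&
r_2&\triangleq\sqrt{\|\bm m_2\|^2+C(\tilde\xi-\hat{\bm s}^\top\bm 1)}.
\end{align*}
\end{theo}

\subsection{Intersection Test}

We state the main theorem for any two balls that meet.

\begin{theo}[Intersection Test; Theorem 8 of \cite{Ogawa14}]
\label{theo:IT}
Let $\Theta_1,\Theta_2\subset\cF$ be balls with centers
$\bm m_1\ne\bm m_2$ and radii $r_1,r_2\ge0$, such that
$\Theta\triangleq\Theta_1\cap\Theta_2$ is non-empty. Let
$\bm z\in\cF\setminus\{\bm 0\}$, and define
\begin{equation*}
\bm\phi\triangleq\bm m_1-\bm m_2,
\quad
\zeta\triangleq\frac{\|\bm\phi\|^2+r_2^2-r_1^2}{2\|\bm\phi\|},
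\quad
\bm\psi\triangleq\bm m_2+\zeta\frac{\bm\phi}{\|\bm\phi\|},
\quad
c\triangleq\frac{\bm z^\top\bm\phi}{\|\bm z\|\,\|\bm\phi\|}.
\end{equation*}
Then
\begin{equation}
\label{eq:low}
\min_{\bm w\in\Theta}\bm z^\top\bm w=
\begin{cases}
\bm z^\top\bm m_1-r_1\|\bm z\|
 & \text{if } -c\,r_1<\zeta-\|\bm\phi\|,\\
\bm z^\top\bm m_2-r_2\|\bm z\|
 & \text{if } -c\,r_2>\zeta,\\
\bm z^\top\bm\psi
 -\kappa\sqrt{\|\bm z\|^2-(\bm z^\top\bm\phi)^2/\|\bm\phi\|^2}
 & \text{otherwise},
\end{cases}
\end{equation}
and
\begin{equation}
\label{eq:upp}
\max_{\bm w\in\Theta}\bm z^\top\bm w=
\begin{cases}
\bm z^\top\bm m_1+r_1\|\bm z\|
 & \text{if } c\,r_1<\zeta-\|\bm\phi\|,\\
\bm z^\top\bm m_2+r_2\|\bm z\|
 & \text{if } c\,r_2>\zeta,\\
\bm z^\top\bm\psi
 +\kappa\sqrt{\|\bm z\|^2-(\bm z^\top\bm\phi)^2/\|\bm\phi\|^2}
 & \text{otherwise},
\end{cases}
\end{equation}
where $\kappa\triangleq\sqrt{r_2^2-\zeta^2}$ is real whenever a third
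case applies.
\end{theo}

The balls of Theorem~\ref{theo:BT} meet, since both contain
$\bm w^*_{[C]}$. Taking them as $\Theta_1,\Theta_2$, with
$\bm z=\bm z_i$, and dividing the conditions by $r_1$ and $r_2$, we
obtain precisely the bounds $\ell^{\rm(IT)}_{[C]i}$ and
$u^{\rm(IT)}_{[C]i}$ of \cite{Ogawa14}. They can be used in the rules
\eqref{eq:rule}.

\section{The Intersection Test in Practice}
\label{sec:practice}

Since the rules are unchanged, the kernelization, the cost estimates and
the experiments in \cite{Ogawa14} apply as they stand. We record what
the new proof adds.

\subsection{Degenerate inputs}

Theorem~\ref{theo:IT} allows nested balls, tangent balls, zero radii,
and $\bm z$ parallel to $\bm\phi$. The number $r_2^2-\zeta^2$ can be
negative for nested balls, but then the third cases are never reached.
Only two inputs are excluded, and the formulas of \cite{Ogawa14} are
undefined for both. If $\bm z=\bm 0$, the two bounds are zero. If
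$\bm m_1=\bm m_2$, then $\Theta$ is the smaller ball and
Lemma~\ref{lemm:ball} applies.

\subsection{The Intersection Test as a Ball Test}

The proof also shows where the gain over the two Ball Tests comes from.
The Intersection Test is Ball Test~2 with a fractional vector $\bm s$,
chosen for each sample and each bound.

\begin{coro}
\label{coro:fractional}
Let $\Theta$ be the intersection of the balls in Theorem~\ref{theo:BT},
with $\bm m_1\ne\bm m_2$, and let $S\subset[0,1]^n$ be the segment from
$\bm s_{[\check C]}$ to $\hat{\bm s}$. For every $i\in\NN_n$,
\begin{equation*}
\min_{\bm w\in\Theta}\bm z_i^\top\bm w
=\max_{\bm s\in S}\bigl(\bm z_i^\top\bm m_{\bm s}-r_{\bm s}\|\bm z_i\|\bigr),
\qquad
\max_{\bm w\in\Theta}\bm z_i^\top\bm w
=\min_{\bm s\in S}\bigl(\bm z_i^\top\bm m_{\bm s}+r_{\bm s}\|\bm z_i\|\bigr).
\end{equation*}
\end{coro}

\subsection{Relation with existing approaches}
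\label{subsec:relation}

Theorems~\ref{theo:BT} and~\ref{theo:IT} are due to Ogawa et al.\
\cite{Ogawa14}, who also showed that the test of Wang et al.\
\cite{Wang14} is a special case of Ball Test~1. Suzuki et al.\
\cite{Suzuki14} restate the intersection formula for general convex
losses as the outcome of a multiplier calculation. Yoshida et al.\
\cite[Theorem~5 and Note~S3]{Yoshida23} prove it for two balls within a
hyperplane through their centers. They first describe the intersection
of two spheres in a separate lemma, and then analyze a Lagrangian. We
need neither step.

We claim no novelty for the balls in Lemma~\ref{lemm:safe}. When
$\tilde\xi=H(\tilde{\bm w})$, they are the RYU balls of Tran et al.\
\cite{Tran23} for the primal-dual pair $(\tilde{\bm w},C\bm s)$. If in
addition $-\bm z_{\bm s}$ is a subgradient of $H$ at $\tilde{\bm w}$
with $H_{\bm s}(\tilde{\bm w})=H(\tilde{\bm w})$, they are the balls of
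\cite[Theorem~1]{Suzuki14}. We include a direct proof so that nothing
has to be imported from these papers.

Enclosing an intersection by convex combinations of its quadratic
inequalities is an old device. For two spheres, it produces the coaxal
pencil of classical geometry. Kahan \cite{Kahan68} used it for
ellipsoids and Beck \cite{Beck07} for balls, and in optimization it is
known as a surrogate constraint \cite{Greenberg70}. The closest use in
screening that we know of is by Zhao and Liu \cite{Zhao13}. To optimize
over a ball cut by a half-space, they consider a family of balls with a
common hyperplane section, switch to its smallest member in one of their
cases, and continue with multipliers. We instead let the member depend
on $\bm z$ and select it by a sign change, after which no optimization
remains to be done. We are not aware of an earlier proof of
Theorem~\ref{theo:IT} along these lines.

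\section{Conclusion}
\label{sec:conclusion}

We have proved the Intersection Test by applying the Ball Test to one
well-chosen ball. The conditions in the closed form are the signs of one
continuous function at the two ends of an interval, and the third
expression is the Ball Test bound at a zero of that function. The proof
produces a point attaining each bound, so validity and exactness are
obtained together.

\appendices

\section{Proofs}
\label{app:proofs}

\begin{IEEEproof}[Proof of Lemma~\ref{lemm:ball}]
On the ball, $|\bm z^\top(\bm w-\bm m)|\le r\|\bm z\|$ by the
Cauchy--Schwarz inequality. The two stated points give equality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lemm:safe}]
Expanding the square, we have for all $\bm w\in\cF$
\begin{equation}
\label{eq:expand}
\|\bm w-\bm m_{\bm s}\|^2-r_{\bm s}^2
=\bm w^\top(\bm w-\tilde{\bm w})+C\bigl(H_{\bm s}(\bm w)-\tilde\xi\bigr).
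\end{equation}
Since $H_{\bm s}\le H$, the value at $\bm w=\bm w^*_{[C]}$ is at most
\begin{equation*}
\bm w^{*\top}_{[C]}(\bm w^*_{[C]}-\tilde{\bm w})+C(\xi^*_{[C]}-\tilde\xi)
\overset{\eqref{eq:tangent}}{=}
C\bigl(H_{\bm s_{[C]}}(\tilde{\bm w})-\tilde\xi\bigr)
\le C\bigl(H(\tilde{\bm w})-\tilde\xi\bigr)\le0 .
\end{equation*}
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:BT}]
Lemma~\ref{lemm:safe} with $\bm s=\hat{\bm s}$ gives the second ball.
With $\bm s=\bm s_{[\check C]}$ it gives the first, because
\eqref{eq:minorant} and \eqref{eq:tangent} for $\check C$ show that
$\bm z_{\bm s}=\bm w^*_{[\check C]}/\check C$ and
$\bm s^\top\bm 1=\xi^*_{[\check C]}+\|\bm w^*_{[\check C]}\|^2/\check C$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:IT}]
We prove \eqref{eq:upp}; replacing $\bm z$ by $-\bm z$ then gives
\eqref{eq:low}. Scale $\bm z$ and translate the balls so that
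$\|\bm z\|=1$ and $\bm\psi=\bm 0$. Put
$\bm e\triangleq\bm\phi/\|\bm\phi\|$, $t_1\triangleq\zeta-\|\bm\phi\|$
and $t_2\triangleq\zeta$. Then $\bm m_j=-t_j\bm e$ for $j=1,2$, and the
definition of $\zeta$ says that $r_1^2-t_1^2=r_2^2-t_2^2$. Call this
number $k$. Thus $\Theta_j=B_{t_j}$, where
\begin{equation}
\label{eq:pencil}
B_t\triangleq
\bigl\{\bm w~\big|~\|\bm w\|^2+2t\,\bm e^\top\bm w-k\le0\bigr\},
\qquad t\in[t_1,t_2].
\end{equation}
The inequality is affine in $t$, so every $B_t$ contains
$\Theta\ne\emptyset$. Hence $B_t$ is a ball, with center $-t\bm e$ and
real radius $\rho_t\triangleq\sqrt{k+t^2}$. By Lemma~\ref{lemm:ball},
$\bm z^\top\bm w$ is maximized over $B_t$ at
$\bm p_t\triangleq\rho_t\bm z-t\bm e$. Let
\begin{equation*}
h(t)\triangleq\bm e^\top\bm p_t=c\rho_t-t .
\end{equation*}
Since $\bm p_t$ satisfies the inequality in \eqref{eq:pencil} with
equality, it lies in $\Theta_j$ if and only if $(t_j-t)h(t)\le0$.
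Whenever this holds for both $j$, the point $\bm p_t$ maximizes
$\bm z^\top\bm w$ over $\Theta$ as well.

{\bf Case 1)} If $c\,r_1<t_1$, then $h(t_1)<0$, so we may take $t=t_1$.
The maximum is that over $\Theta_1$.

{\bf Case 2)} If $c\,r_2>t_2$, then $h(t_2)>0$, so we may take $t=t_2$.
The maximum is that over $\Theta_2$.

{\bf Case 3)} Otherwise $h(t_1)\ge0\ge h(t_2)$, and by continuity we may
take $t$ with $h(t)=0$. Then $t=c\rho_t$, so
$\kappa^2=k=\rho_t^2(1-c^2)\ge0$, and the maximum is
\begin{equation*}
\bm z^\top\bm p_t=\rho_t-ct=\rho_t(1-c^2)=\kappa\sqrt{1-c^2}.
\end{equation*}
These are the three lines of \eqref{eq:upp}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{coro:fractional}]
The claim is trivial if $\bm z_i=\bm 0$. Otherwise, note that
\eqref{eq:expand} is affine in $\bm s$, and that the quadratic function
in \eqref{eq:pencil} is affine in $t$. Once the translation is undone,
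both equal $\|\bm w-\bm m_j\|^2-r_j^2$, $j=1,2$, at the two endpoints.
The balls indexed by $S$ are therefore the balls $B_t$. All of them
contain $\Theta$, and for each of $\pm\bm z_i$ the preceding proof finds
one that has the same maximum as $\Theta$.
\end{IEEEproof}

\section{A comparison with the proof in \cite{Ogawa14}}
\label{app:comparison}

In \cite{Ogawa14}, the safety of the two balls is derived from a
reformulation of the SVM with $2^n$ constraints, three necessary
conditions, and a projection lemma. Here it follows from the identity
\eqref{eq:expand} and the line after it.

For the intersection, \cite{Ogawa14} first proves that the problem is
equivalent to one with an additional variable and three constraints. It
then derives the stationarity conditions and translates each active set
into a condition on $\bm z_i$. When both balls are active, it solves for
the three multipliers, checks their signs, and substitutes them back.
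Our parameter $t$ corresponds to the relative weight of the two ball
constraints, but its value is never computed. We also do not need to
know beforehand that a maximizer exists, which constraints are active at
it, or that it admits multipliers.

The last point matters even for SVMs. Let $n=2$, let $\bm z_1,\bm z_2$
be orthonormal, and put $\bm v\triangleq\bm z_1+\bm z_2$. Then
$\bm w^*_{[C]}=\bm v$ and $\xi^*_{[C]}=0$ for all $C\ge1$. Take $C=4$,
$\check C=2$, $(\tilde{\bm w},\tilde\xi)=(\bm v,0)$ and
$\hat{\bm s}=\bm 0$, which are the choices recommended in
\cite[\S IV]{Ogawa14} for this reference solution. We get
\begin{equation*}
\bm m_1=\tfrac32\bm v,\qquad
\bm m_2=\tfrac12\bm v,\qquad
r_1=r_2=\tfrac12\|\bm v\| ,
\end{equation*}
so the balls touch only at $\bm v$. The normals of both balls at that
point are parallel to $\bm v$, whereas $\bm z_1$ is not. Hence no
Lagrange multipliers exist for the objective $\bm z_1^\top\bm w$, and
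the expressions for them in \cite{Ogawa14} divide by $\kappa=0$. The
closed form is nevertheless correct: Case~3 above applies unchanged and
gives the value $1$ for both bounds.

\begin{thebibliography}{99}

\bibitem{Cortes95}
C.~Cortes and V.~Vapnik, ``Support-vector networks,''
\emph{Machine Learning}, vol.~20, pp.~273--297, 1995.

\bibitem{Ogawa13}
K.~Ogawa, Y.~Suzuki, and I.~Takeuchi, ``Safe screening of non-support
vectors in pathwise SVM computation,'' in \emph{Proc. 30th International
Conference on Machine Learning}, 2013.

\bibitem{ElGhaoui12}
L.~El~Ghaoui, V.~Viallon, and T.~Rabbani, ``Safe feature elimination in
sparse supervised learning,'' \emph{Pacific Journal of Optimization},
vol.~8, pp.~667--698, 2012.

\bibitem{Ogawa14}
K.~Ogawa, Y.~Suzuki, S.~Suzumura, and I.~Takeuchi, ``Safe sample
screening for support vector machines,'' arXiv:1401.6740, 2014.

\bibitem{Suzuki14}
Y.~Suzuki, K.~Ogawa, Y.~Shinmura, and I.~Takeuchi, ``An algorithmic
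framework for computing validation performance bounds by using
suboptimal models,'' arXiv:1402.2148, 2014.

\bibitem{Yoshida23}
T.~Yoshida, H.~Hanada, K.~Nakagawa, K.~Taji, K.~Tsuda, and I.~Takeuchi,
``Efficient model selection for predictive pattern mining model by safe
pattern pruning,'' arXiv:2306.13561, 2023.

\bibitem{Bauschke17}
H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.

\bibitem{Wang14}
J.~Wang, P.~Wonka, and J.~Ye, ``Scaling SVM and least absolute
deviations via exact data reduction,'' in \emph{Proc. 31st International
Conference on Machine Learning}, 2014.

\bibitem{Tran23}
T.-L. Tran, C.~Elvira, H.-P. Dang, and C.~Herzet, ``One to beat them
all: `RYU' -- a unifying framework for the construction of safe balls,''
arXiv:2312.00640, 2023.

\bibitem{Kahan68}
W.~Kahan, ``Circumscribing an ellipsoid about the intersection of two
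ellipsoids,'' \emph{Canadian Mathematical Bulletin}, vol.~11, no.~3,
pp.~437--441, 1968.

\bibitem{Beck07}
A.~Beck, ``On the convexity of a class of quadratic mappings and its
application to the problem of finding the smallest ball enclosing a
given intersection of balls,'' \emph{Journal of Global Optimization},
vol.~39, pp.~113--126, 2007.

\bibitem{Greenberg70}
H.~J. Greenberg and W.~P. Pierskalla, ``Surrogate mathematical
programming,'' \emph{Operations Research}, vol.~18, pp.~924--939, 1970.

\bibitem{Zhao13}
Z.~Zhao and J.~Liu, ``Safe and efficient screening for sparse support
vector machine,'' arXiv:1310.8320, 2013.

\end{thebibliography}

\end{document}
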